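# How far is the two stage stochastic forest system from being TDI?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letournel, Lisser and Schulz showed that the rank system of the two stage stochastic maximum weight forest problem is totally dual integral (TDI) with two scenarios, and that this can fail with three. We determine the largest possible failure when the number of scenarios is unrestricted. For integer objective coefficients, some integer dual solution has value at most $e/(e-1)$ times the linear optimum. No smaller constant is valid, even if the second stage edges form a star and have objective coefficients 0 or 1. More generally, for every $q\ge1$ we find the exact worst-case ratio $\rho_q$ for dual solutions whose entries are multiples of $1/q$. It is about $1.39$ for half-integral solutions, and $\rho_q-1\sim 1/(2\sqrt q)$ as $q\to\infty$. The upper bounds hold for all matroids, and the matching examples are complete graphs with many scenarios.

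## 1 Introduction, notation and generalities

Let $G=(V,E)$ be a graph. For $S\subseteq E$, let $r(S)$ be the largest size of a forest contained in $S$. The edges are divided into a first stage set $X$ and a second stage set $Y$. An edge $j\in X$ has a known weight $c_j$. There are $K$ scenarios. Scenario $k$ has probability $\pi_k$ and gives weight $c_{jk}$ to $j\in Y$. We write $w_{jk}=\pi_kc_{jk}$ and $w_k=(w_{jk})_{j\in Y}$.

The two stage problem asks for a forest in $X$, to be extended in $Y$ once the scenario is known, of maximum expected weight. Its linear relaxation is

$$
z_{LP}=\left\{\begin{array}{l}
\max\ \sum_{j\in X}c_jx_j+\sum_{k=1}^K\sum_{j\in Y}w_{jk}z_{jk}\\[2pt]
\sum_{j\in S\cap X}x_j+\sum_{j\in S\cap Y}z_{jk}\le r(S),\quad S\subseteq E,\ 1\le k\le K\\[2pt]
x,z\ge0.
\end{array}\right.\tag{1}
$$

The upper bounds on the variables are given by the singletons $S$. The dual program, which has the same value, is

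$$
\left\{\begin{array}{l}
\min\ \sum_{k=1}^K\sum_{S\subseteq E}r(S)\,y_{S,k}\\[2pt]
\sum_{k}\sum_{S\ni j}y_{S,k}\ge c_j,\quad j\in X\\[2pt]
\sum_{S\ni j}y_{S,k}\ge w_{jk},\quad j\in Y,\ 1\le k\le K\\[2pt]
y\ge0.
\end{array}\right.\tag{2}
$$

Both programs make sense for the rank function of any matroid. We call an instance *integral* if all $c_j$ and $w_{jk}$ are integers. We take them nonnegative, since replacing a negative coefficient by 0 does not change (2). For an integer $q\ge1$, let $z_{LD}^{(q)}$ be the minimum of (2) when every $y_{S,k}$ must be a multiple of $1/q$. By definition, the system in (1) is TDI if $z^{(1)}_{LD}=z_{LP}$ for every integer objective.

Letournel, Lisser and Schulz [9] study this system by splitting each first stage weight among the scenarios and running the greedy algorithm in each of them. They show that the system is TDI for $K=2$, a case closely related to weight splitting for matroid intersection [7], and they give a counterexample for $K=3$. This leaves two natural ways to extend their positive result. One may accept an integer dual solution that is only nearly optimal, or one may allow a fixed denominator. We determine the limit of both at once.

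Let $m(t)$ be the expected number of indices $n\ge1$ with $U_1+\dots+U_n\le t$, where the $U_i$ are independent and uniform on $[0,1]$. Define $\tau_q$ and $\rho_q$ by

$$
\int_0^{\tau_q}t\,m'(t)\,dt=q,\qquad \rho_q=1+\frac1{m(\tau_q)}.\tag{3}
$$

We prove that, over all graphs, all $K$ and all integral instances with $z_{LP}>0$,

$$
\sup\frac{z^{(q)}_{LD}}{z_{LP}}=\rho_q,\qquad\text{where}\quad
\rho_1=\frac e{e-1},\quad \rho_2\approx1.39,\quad \rho_q=1+\frac{1+o(1)}{2\sqrt q}.
$$

Other work on the two stage problem concerns the primal side. Escoffier et al. [5] give a $K/(2K-1)$-approximation for spanning trees. Zhou et al. [11] obtain $K/(2K-2)$ for matroids with $K\ge2$, and they rule out an approximation scheme for three scenarios unless P = NP. Relaxations of total dual integrality that restrict denominators are studied by Abdi et al. [1]. The closest bound we know comes from submodular partitioning. If $q=1$ and *all* coefficients are 0 or 1, Lemma 3.1 below turns (2) into a monotone submodular multiway partition problem. Bi, Chandrasekaran and Joshi [2], refining the threshold rounding of Chekuri and Ene [3], bound its integrality gap by $4/3$. Our examples show that this bound does not extend to integer first stage weights, even in graphs. For allocation among $K$ unrelated monotone submodular functions the gap is $K/2$ [10]. Our rounding also uses thresholds. For $q=1$, the two distributions of Section 2 are the classical ones for randomized ski rental; see Karlin et al. [8]. The main work is to construct graphs in which no dual solution does appreciably better than threshold rounding.

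In Section 2 we recall the deterministic case and solve a rounding problem in one variable. In Section 3 we round a split of the weights and obtain the upper bound. In Section 4 we build graphs from a labelling problem. In Section 5 we bound the cost of labellings, first on two levels and then on any number of levels, and obtain the matching lower bound.

## 2 Deterministic case and thresholds for a single weight

### 2.1 The greedy dual solution

For $a\in\mathbb R_+^E$ write $\{a\ge s\}=\{j\in E:a_j\ge s\}$, and put

$$
\hat r(a)=\int_0^\infty r(\{a\ge s\})\,ds .
$$

By Edmonds' theorem [4], $\hat r(a)$ is the maximum weight of an independent set, and

$$
\hat r(a)=\min\Big\{\sum_S r(S)y_S:\ y\ge0,\ \sum_{S\ni j}y_S\ge a_j\ \ (j\in E)\Big\}.\tag{4}
$$

Thus $\hat r$ is nondecreasing, positively homogeneous and subadditive. If $qa$ is an integer vector, the minimum is attained by adding $1/q$ to $y_S$ for each $i\ge1$ with $S=\{a\ge i/q\}\ne\emptyset$.

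Functions of one variable are applied to vectors entry by entry.

**Lemma 2.1.** *For fixed $a$, the map $\psi\mapsto\hat r(\psi(a))$ commutes with sums and expectations of nondecreasing functions $\psi$ with $\psi(0)=0$.*

*Proof.* Let $t_1<\dots<t_n$ be the distinct positive entries of $a$, and let $t_0=0$. Then $\hat r(\psi(a))=\sum_i(\psi(t_i)-\psi(t_{i-1}))\,r(\{a\ge t_i\})$, which is linear in $\psi$. □

### 2.2 The constants $\rho_q$

Conditioning on $U_1$ gives $m(t)=\min(1,t)+\int_{(t-1)^+}^t m(s)\,ds$. Hence $m'=1+m$ on $(0,1)$, and $m'(t)=m(t)-m(t-1)$ for $t>1$. In particular,

$$
m(t)=e^t-1\ \text{ on }[0,1],\qquad m(t)=e^t-(t-1)e^{t-1}-1\ \text{ on }[1,2].
$$

For $t>1$ the interval $(t-1,t]$ almost surely contains a partial sum, so $m'(t)\ge1$. Since $\int_0^1te^t\,dt=1$, equation (3) has a unique solution, and $1\le\tau_q\le q$.

We obtain $\tau_1=1$, $\rho_1=e/(e-1)$, $\tau_2\approx1.44$ and $\rho_2\approx1.39$. Also $1<\rho_q<2$ for all $q$. The elementary renewal theorem [6] gives $m(t)\sim2t$. Therefore $q=\tau_qm(\tau_q)-\int_0^{\tau_q}m\sim\tau_q^2$, and $\rho_q-1\sim1/(2\sqrt q)$.

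Let $h(x)=1-x$ for $0<x\le1$, and $h(x)=0$ otherwise. We shall use the identity

$$
\int_0^x m'(s)\,h(x-s)\,ds=\min(1,x),\qquad x\ge0.\tag{5}
$$

Indeed, the left side is the sum over $n\ge1$ of the probability that the $n$th partial sum is the last one in $[0,x]$. This sum is $\Pr(U_1\le x)$.

From now on $q$ is fixed, $\tau=\tau_q$ and $\rho=\rho_q$.

### 2.3 A random threshold

For $0\le\theta\le\tau$, define $g_\theta$ on $[0,q]$ by $g_\theta(t)=\lceil(t-\theta)^+\rceil$ for $t<q$, and $g_\theta(q)=q$. This function is integer valued and nondecreasing. It satisfies $g_\theta(0)=0$ and

$$
g_\theta(t)+\min(t,\theta)\ge t.\tag{6}
$$

**Lemma 2.2.** *If $\theta$ has density $m'/m(\tau)$ on $[0,\tau]$, then $\mathbb E[g_\theta(t)+\min(t,\theta)]\le\rho t$ for all $t\in[0,q]$.*

*Proof.* For $t<q$, the difference between the two sides of (6) is $\sum_{i\ge0}h(t-i-\theta)$. By (5), its expectation is at most

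$$
\frac1{m(\tau)}\sum_{i\ge0}\min\big(1,(t-i)^+\big)=\frac t{m(\tau)}.
$$

For $t=q$ the difference is $\theta$, whose expectation is $q/m(\tau)$ by (3). □

### 2.4 A distribution against all rounding rules

For a finite set $Q\subset[0,q]$ and a function $g:Q\to\mathbb Z_+$, put

$$
M_g(t)=\max\{s-g(s):s\in Q,\ s\le t\},\qquad t\in Q.
$$

This is the largest amount by which $g$ rounds down a value not exceeding $t$. We do not assume that $g$ is monotone.

**Lemma 2.3.** *For every $\sigma<\rho$ there are a finite set $Q\subset[0,q]$ containing $0$ and $q$, and a probability distribution $\mu$ with support $Q\setminus\{0\}$, such that every $g:Q\to\mathbb Z_+$ with $g(q)=q$ satisfies*

$$
g(0)+\sum_{t>0}\mu_t\big(g(t)+M_g(t)\big)\ge\sigma\sum_{t>0}\mu_t\,t.\tag{7}
$$

*Proof.* Choose an integer $N\ge1$ with $\rho/(1+1/N)\ge\sigma$, and let $Q=\{i\tau/N:0\le i\le N\}\cup\{q\}$. For $t\in[0,q]$, let $\bar t$ be the least element of $Q$ that is at least $t$. Let $\omega$ be the measure with density $m'(\tau-t)$ on $(0,\tau)$ and an additional unit mass at $q$. Let $\mu$ be its image under $t\mapsto\bar t$, normalized to total mass 1. By (3),

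$$
\int t\,d\omega=\tau m(\tau),\qquad \int\bar t\,d\omega\le(1+1/N)\,\tau m(\tau).\tag{8}
$$

Resetting $g(0)$ to zero increases each $M_g(t)$ by at most $g(0)$, so it does not increase the left side of (7). We may therefore assume $g(0)=0$. Extend $g$ to $[0,q]$ by $g(t)=g(\bar t)$, and set

$$
M(t)=\sup_{0\le s\le t}(s-g(s)),\qquad b(t)=t-M(t),\qquad W(t)=g(t)-b(t).
$$

Then $M(t)\le M_g(\bar t)$, $W\ge0$ and $b(0)=0$. Since $M$ is nondecreasing, $b(t)-b(s)\le t-s$ for $s\le t$. We claim that

$$
\int_0^\tau W(t)\,m'(\tau-t)\,dt\ge b(\tau).\tag{9}
$$

This is clear if $b(\tau)\le0$. Otherwise let $n=\lceil b(\tau)\rceil$. For $1\le i\le n$, put $s_i=\sup\{t\in[0,\tau]:b(t)\le i-1\}$. Then

$$
b(t)\le i-1+t-s_i\qquad(s_i\le t\le\tau).\tag{10}
$$

Taking $t=\tau$ shows that $s_i<\tau$. For $i<n$, (10) also gives $s_{i+1}\ge\min(s_i+1,\tau)$, and hence $s_{i+1}\ge s_i+1$.

For $s_i<t\le\tau$ we have $g(t)\ge b(t)>i-1$. As $g(t)$ is an integer, $g(t)\ge i$, and (10) gives $W(t)\ge1-(t-s_i)$. The intervals $(s_i,s_i+1]$ are disjoint, so $W(t)\ge\sum_i h(t-s_i)$ on $[0,\tau]$. By (5), the left side of (9) is at least

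$$
\sum_{i=1}^n\min(1,\tau-s_i)=n-1+\min(1,\tau-s_n)\ge b(\tau).
$$

This proves (9).

Since $g(q)=q$ and $\tau\le q$, we also have $W(q)=M(q)\ge M(\tau)=\tau-b(\tau)$. Thus $\int W\,d\omega\ge\tau$, and

$$
\int\big(g(\bar t)+M_g(\bar t)\big)\,d\omega\ \ge\int\big(t+W(t)\big)\,d\omega\ \ge\ \tau m(\tau)+\tau=\rho\,\tau m(\tau).
$$

Together with (8), this gives (7). □

## 3 The two stage problem: an upper bound

In this section $r$ is the rank function of an arbitrary matroid on $X\cup Y$.

### 3.1 Splits of the first stage weights

Following the idea of [9], we call vectors $c^1,\dots,c^K\in\mathbb R_+^X$ a *split* if $\sum_kc^k\ge c$. The *value* of the split is $\sum_k\hat r(c^k,w_k)$.

**Lemma 3.1.** *The least value of a split is $z_{LP}$. For an integral instance, the least value of a split whose entries are multiples of $1/q$ is $z_{LD}^{(q)}$.*

*Proof.* A solution $y$ of (2) gives the split $c^k_j=\sum_{S\ni j}y_{S,k}$. By (4), its value is at most that of $y$. Conversely, optimal solutions of (4) for the vectors $(c^k,w_k)$ together form a solution of (2) with the value of the split. Both constructions preserve multiples of $1/q$ if we use the solution described after (4). □

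### 3.2 Rounding a split

**Theorem 3.2.** *Every integral instance, on any matroid and with any number of scenarios, satisfies $z^{(q)}_{LD}\le\rho_q\,z_{LP}$.*

*Proof.* Take a split of value $z_{LP}$ and put $a^k=(c^k,w_k)$. Cut $qa^k$ into slices

$$
a^{k,i}=q\min\big(1,(a^k-i+1)^+\big)\in[0,q]^E,\qquad i\ge1.
$$

Only finitely many slices are nonzero, and $\sum_ia^{k,i}=qa^k$. Lemma 2.1 gives $\sum_{k,i}\hat r(a^{k,i})=qz_{LP}$. Since $w_k$ is an integer vector, the slices take only the values $0$ and $q$ on $Y$.

Draw $\theta$ as in Lemma 2.2, and let $d^k=\sum_ig_\theta(a^{k,i})$. This is an integer vector, equal to $qw_k$ on $Y$. Define the deficit $D$ by $D_j=(qc_j-\sum_kd^k_j)^+$ on $X$ and $D_j=0$ on $Y$. It is also an integer vector, and (6) gives

$$
D\le\sum_{k,i}\min(a^{k,i},\theta).
$$

The restrictions to $X$ of $(d^1+D)/q,\ d^2/q,\dots,d^K/q$ form a split in multiples of $1/q$. By Lemma 3.1 and the properties of $\hat r$,

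$$
q\,z^{(q)}_{LD}\le\sum_{k,i}\Big(\hat r\big(g_\theta(a^{k,i})\big)+\hat r\big(\min(a^{k,i},\theta)\big)\Big).
$$

By Lemma 2.1, the expectation of the right side is $\sum_{k,i}\hat r(\psi(a^{k,i}))$, where $\psi(t)=\mathbb E[g_\theta(t)+\min(t,\theta)]$. Lemma 2.2 gives $\psi(t)\le\rho t$, so this expectation is at most $\rho\,q\,z_{LP}$. □

## 4 Graphs whose second stage is a star

### 4.1 Profiles and labellings

A *profile* is a vector $v\in[0,q]^K$, and we write $|v|=\sum_kv_k$. Let $\mathcal P$ be a finite family of profiles with masses $p_v>0$. Different members of the family may be equal as vectors.

**Definition 4.1.** *A labelling of $\mathcal P$ gives each member $v$ integers $\ell_1(v),\dots,\ell_K(v)\in\{0,\dots,q\}$ and $\varphi(v)\ge0$ such that:*

*(L1) $\ell_k(v)=q$ whenever $v_k=q$;*

*(L2) for all distinct members $u,v$,*

$$
\varphi(v)+\sum_k\min\big(\ell_k(u),\ell_k(v)\big)\ge\sum_k\min(u_k,v_k)-q.
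$$

*The cost of $v$ is $C(v)=\varphi(v)+\sum_k\ell_k(v)$. We write $\Lambda(\mathcal P)$ for the minimum of $\sum_vp_vC(v)$ over all labellings.*

### 4.2 The graph associated with a family of profiles

For a positive integer $B$, let $G_B$ be the complete graph on one vertex $o$ and disjoint classes $V_v$, $v\in\mathcal P$, where $|V_v|=\lceil Bp_v\rceil$. Its edges are divided as follows.

- The second stage consists of the edges at $o$. An edge $j$ from $o$ to $V_v$ has $w_{jk}=1$ if $v_k=q$, and $w_{jk}=0$ otherwise.
- The first stage consists of all other edges. An edge $j$ between $V_u$ and $V_v$, possibly with $u=v$, has weight $c_j=\big\lfloor\frac1q\sum_k\min(u_k,v_k)\big\rfloor$.

This instance is integral. The scenarios may be taken equally likely, with $c_{jk}=Kw_{jk}$.

**Lemma 4.2.** *For fixed $\mathcal P$ and $B\to\infty$, the instance on $G_B$ satisfies*

$$
q\,z_{LP}\le B\sum_vp_v|v|+O(1),\qquad q\,z^{(q)}_{LD}\ge B\,\Lambda(\mathcal P)-O(1).
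$$

*Proof.* For the first bound, use the split $c^k_j=\min(u_k,v_k)/q$ for edges $j$ between $V_u$ and $V_v$. For $s>0$, every edge of $\{(c^k,w_k)\ge s\}$ has both ends in $\{o\}\cup\bigcup_{v:\,v_k\ge qs}V_v$. This level set therefore has rank at most $\sum_{v:\,v_k\ge qs}|V_v|$. Integrating over $s$ and summing over $k$ gives $qz_{LP}\le\sum_v|V_v|\,|v|$.

For the second bound, take an optimal split in multiples of $1/q$, and put $S_{k,i}=\{(c^k,w_k)\ge i/q\}$ for $i\ge1$. Then

$$
R:=q\,z^{(q)}_{LD}=\sum_{k,i}r(S_{k,i}),
$$

and each $j\in X$ lies in at least $qc_j$ of these sets. Theorem 3.2 and the first bound give $R=O(B)$.

Choose a root in every component of every graph $(V,S_{k,i})$, including isolated vertices. Always choose $o$ in its own component. Then $r(S_{k,i})$ is the number of vertices that are not roots. For a vertex $x\ne o$, define:

- $\ell_k(x)$, the number of $i\le q$ for which $x$ is not a root in $S_{k,i}$;
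- $\varphi(x)$, the number of pairs $(k,i)$ with $i>q$ for which $x$ is not a root in $S_{k,i}$.

With $C(x)=\varphi(x)+\sum_k\ell_k(x)$, we have $\sum_xC(x)=R$. If $x\in V_v$ and $v_k=q$, then the edge $ox$ belongs to $S_{k,1},\dots,S_{k,q}$, so $\ell_k(x)=q$.

Call an ordered pair $(x,x')$ of distinct vertices *bad* if $x'$ is the root of the component of $x$ in some $S_{k,i}$. There are at most $R$ bad pairs. Choose $x_v\in V_v$ uniformly and independently for each $v$. The probability that two chosen vertices form a bad pair is at most $R/\min_v|V_v|^2=O(1/B)$.

Suppose that no bad pair occurs. If $S_{k,i}$ contains the edge $j=x_ux_v$, then neither end is a root in $S_{k,i}$. Counting separately the sets with $i>q$ and those with $i\le q$, we get

$$
\varphi(x_v)+\sum_k\min\big(\ell_k(x_u),\ell_k(x_v)\big)\ge qc_j\ge\sum_k\min(u_k,v_k)-q.
$$

So the chosen vertices define a labelling of $\mathcal P$. Consequently

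$$
R=\mathbb E\sum_v|V_v|\,C(x_v)\ge\big(1-O(1/B)\big)\,B\,\Lambda(\mathcal P).\qquad\square
$$

## 5 Many scenarios: the matching lower bound

Fix $1<\sigma<\rho$ and $0<\delta<1/2$, and take $Q$ and $\mu$ from Lemma 2.3. Define a distribution $\nu$ on $Q$ by

$$
\nu_0=\frac1{1+\delta},\qquad \nu_t=\frac{\delta\mu_t}{1+\delta}\quad(t>0).
$$

Let $\bar\nu=\sum_t\nu_tt>0$ and $\nu_{\min}=\min_t\nu_t>0$. Put $\gamma(0)=\delta$, and $\gamma(t)=1$ for $t>0$. Multiplying (7) by $\delta/(1+\delta)$ shows that every $g:Q\to\mathbb Z_+$ with $g(q)=q$ satisfies

$$
\sum_{t\in Q}\nu_t\gamma(t)g(t)+\sum_{t>0}\nu_tM_g(t)\ge\sigma\bar\nu.\tag{11}
$$

A label $\ell_k(u)$ may depend on the whole profile $u$, so (11) does not apply to it directly. We overcome this by comparing profiles on a large set of coordinates with profiles on a much smaller set. The first sum in (11) is paid by the former, and the second by the latter.

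### 5.1 The case of two levels

Let $J$ be a set of $N$ coordinates. For $k\in J$, let $\ell_k:Q^J\to\{0,\dots,q\}$ be any function with $\ell_k(u)=q$ whenever $u_k=q$. For $u\in Q^J$, $I\subseteq J$ and $v\in Q^I$, define

$$
\alpha(u)=\sum_{k\in J}\gamma(u_k)\ell_k(u),\qquad
\Delta_J(I,v)=\max_{u\in Q^J}\ \sum_{k\in I:\,v_k>0}\big(\min(u_k,v_k)-\ell_k(u)\big).
$$

**Lemma 5.1.** *For every $n\ge1$ and $\eta>0$ there is an integer $N^*(n,\eta)\ge n$, independent of the functions $\ell_k$, with the following property. Suppose that $N\ge N^*(n,\eta)$. Let $u$ have the product law $\nu^J$, let $I$ be a uniform $n$-element subset of $J$, and let $v$ have law $\nu^I$. Then*

$$
\frac{\mathbb E\,\alpha(u)}N+\frac{\mathbb E\,\Delta_J(I,v)}n\ge\sigma\bar\nu-\eta.
$$

*Proof.* We reveal the coordinates of $v$ one at a time, while shrinking a set of candidates for the maximizer $u$. Put

$$
\bar\alpha=\frac{\mathbb E\,\alpha(u)}N\in[0,q],\qquad
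\xi=\min\Big(\frac{\eta}{6q^2},\frac1{q+1}\Big),\qquad
\beta=\frac{\xi}{q+1}\Big(\frac{\xi\nu_{\min}}2\Big)^n .
$$

Probabilities of subsets of $Q^J$ refer to $\nu^J$. By Markov's inequality, the set

$$
A_0=\{u:\alpha(u)/N\le\bar\alpha+\xi\}
$$

has probability at least $\xi/(q+1)$.

*Regular coordinates.* Let $A\subseteq Q^J$ have probability at least $\beta$. Call $k\in J$ *regular* for $A$ if

$$
|\Pr(u_k=t\mid A)-\nu_t|\le\xi\nu_t\qquad\text{for all }t\in Q.
$$

For fixed $t$, the functions $\mathbf 1[u_k=t]-\nu_t$, $k\in J$, are orthogonal in $L^2(\nu^J)$ and have norm at most 1. Bessel's inequality applied to $\mathbf 1_A$ gives

$$
\sum_{k\in J}\big(\Pr(u_k=t\mid A)-\nu_t\big)^2\le\frac1{\Pr(A)}.
$$

Hence at most $L=|Q|/(\beta\xi^2\nu_{\min}^2)$ coordinates are not regular. The number $L$ does not depend on $N$.

For a regular $k$, define $g=g_{A,k}$ by letting $g(t)$ be the least integer $l$ such that

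$$
\Pr(\ell_k(u)=l\mid A,\ u_k=t)\ge\xi.
$$

Such an integer exists because $\xi\le1/(q+1)$. Moreover $g(q)=q$. The values below $g(t)$ have total conditional probability at most $q\xi$, so $\mathbb E[\ell_k(u)\mid A,\,u_k=t]\ge g(t)-q^2\xi$. By regularity,

$$
\mathbb E[\gamma(u_k)\ell_k(u)\mid A]\ge\sum_t\nu_t\gamma(t)g(t)-q\xi-q^2\xi.
$$

Now (11) yields

$$
\sum_{t>0}\nu_tM_g(t)\ge\sigma\bar\nu-\mathbb E[\gamma(u_k)\ell_k(u)\mid A]-2q^2\xi.\tag{12}
$$

*Construction of a candidate.* Reveal the elements of $I$ in random order, each with its value in $v$. At step $i$, let $k$ be the new coordinate and let $A=A_{i-1}$. Define a set $A_i$ and a *gain* as follows.

1. If $v_k=0$, put $A_i=A$. The gain is $0$.
2. If $v_k>0$ and $k$ is not regular for $A$, put $A_i=A$. The gain is $-q$.
3. If $v_k>0$ and $k$ is regular for $A$, let $g=g_{A,k}$. Choose $s\in Q$ with $s\le v_k$ and $s-g(s)=M_g(v_k)$. Put $A_i=\{u\in A:u_k=s,\ \ell_k(u)=g(s)\}$. The gain is $M_g(v_k)$.

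In each case $\Pr(A_i)\ge\xi(1-\xi)\nu_{\min}\Pr(A_{i-1})$. Since $\xi\le1/2$, all the sets $A_0,\dots,A_n$ have probability at least $\beta$. So the process is well defined and $A_n$ is not empty. For $u\in A_n$, every coordinate of $I$ contributes at least its gain to the sum defining $\Delta_J(I,v)$. Thus $\Delta_J(I,v)$ is at least the sum of the gains.

*Expected gain.* Condition on the first $i-1$ steps, which determine $A=A_{i-1}$. For $k\in J$, let $\Gamma_k\in[-q,q]$ be the mean gain if $k$ is chosen with a fresh value of law $\nu$.

For regular $k$, $\Gamma_k$ is the left side of (12). For any other $k$, it is at least the right side of (12) minus $3q$, because $\sigma\bar\nu\le2q$. Since $A\subseteq A_0$, we have $\mathbb E[\alpha(u)\mid A]/N\le\bar\alpha+\xi$. Averaging over $k$ therefore gives

$$
\frac1N\sum_{k\in J}\Gamma_k\ge\sigma\bar\nu-\bar\alpha-3q^2\xi-\frac{3qL}N.
$$

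The new coordinate is uniform on $J$ with fewer than $n$ elements removed. This changes the average by at most $2qn/N$. Hence the conditional expected gain is at least $\sigma\bar\nu-\bar\alpha-\eta$ as soon as $(3qL+2qn)/N\le\eta/2$. Summing over the $n$ steps proves the lemma. □

### 5.2 The case of any number of levels

Lemma 5.1 uses one part of the cost at the larger level and the other part at the smaller level. In a long sequence of levels, both parts are used at every level except the first and the last.

**Theorem 5.2.** *For every $q\ge1$ and $\varepsilon>0$ there are a number $K$ and an integral instance with $K$ equally likely scenarios such that $z_{LP}>0$ and*

$$
z^{(q)}_{LD}\ge(\rho_q-\varepsilon)\,z_{LP}.
$$

*The graph is complete, the second stage edges form a spanning star, and $w_{jk}\in\{0,1\}$.*

*Proof.* Let $T\ge1$ and $\eta=\delta\bar\nu$. Choose an integer $N_T\ge q/\eta$, put $N_{i-1}=N^*(N_i,\eta)$ for $i=T,\dots,1$, and let $K=N_0$.

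The family $\mathcal P$ has levels $0,\dots,T$. Level $i$ has one member for each pair $(J,v)$ with $J\subseteq\{1,\dots,K\}$, $|J|=N_i$ and $v\in Q^J$. Its profile is $v$ extended by zeros. A *random member* of level $i$ is obtained by choosing $J$ uniformly and then $v$ with law $\nu^J$. The mass of a member is its probability divided by $N_i$. Each level contributes $\bar\nu$ to $\sum_vp_v|v|$, so

$$
\sum_vp_v|v|=(T+1)\bar\nu.\tag{13}
$$

Take an optimal labelling of $\mathcal P$. For a member $(J,v)$, define $\alpha(v)$ as in Section 5.1, and put

$$
\chi(v)=\varphi(v)+\sum_{1\le k\le K:\ v_k=0}\ell_k(v).
$$

The only labels counted in both $\alpha$ and $\chi$ have coefficient $\delta$ in $\alpha$. Hence $\alpha(v)+\chi(v)\le(1+\delta)C(v)$. Let $\alpha_i$ and $\chi_i$ be the means of $\alpha/N_i$ and $\chi/N_i$ for a random member of level $i$. These numbers are nonnegative, and

$$
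\sum_{i=0}^T(\alpha_i+\chi_i)\le(1+\delta)\Lambda(\mathcal P).\tag{14}
$$

Fix $i\ge1$ and a set $J$ of size $N_{i-1}$. By (L1), the labels of the members $(J,u)$ of level $i-1$ are functions of the kind considered in Section 5.1. Let $(I,v)$ be a member of level $i$ with $I\subseteq J$. For every $u\in Q^J$, condition (L2) gives

$$
\chi(v)+\sum_{k:\,v_k>0}\ell_k(u)\ge\sum_{k:\,v_k>0}\min(u_k,v_k)-q.
$$

Therefore $\chi(v)\ge\Delta_J(I,v)-q$.

Apply Lemma 5.1 and average over $J$. The set $I$ is then uniform among all sets of size $N_i$, so

$$
\alpha_{i-1}+\chi_i\ge\sigma\bar\nu-\eta-\frac q{N_i}\ge(\sigma-2\delta)\bar\nu.
$$

Summing over $i=1,\dots,T$ and using (13) and (14), we obtain

$$
\frac{\Lambda(\mathcal P)}{\sum_vp_v|v|}\ge\frac T{T+1}\cdot\frac{\sigma-2\delta}{1+\delta}.
$$

For $\sigma$ close to $\rho$, $\delta$ small and $T$ large, the right side exceeds $\rho-\varepsilon$. By Lemma 4.2, the instance on $G_B$ satisfies the required inequality for all large $B$. It also has $z^{(q)}_{LD}>0$, and so $z_{LP}>0$ by Theorem 3.2. □

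Theorems 3.2 and 5.2 together give the result announced in Section 1.

**Corollary 5.3.** *For every $q\ge1$, the supremum of $z^{(q)}_{LD}/z_{LP}$ over integral instances with $z_{LP}>0$ and any number of scenarios is $\rho_q$. It is the same for graphs as for all matroids. For integer dual solutions it equals $e/(e-1)$.*

## 6 Conclusion

With arbitrarily many scenarios, the total dual integrality found in [9] for two scenarios survives up to the factor $e/(e-1)$, and up to no smaller factor. No fixed denominator restores optimality. In the worst case, a relative error $\varepsilon$ requires a common denominator of $(1+o(1))/(4\varepsilon^2)$ as $\varepsilon\to0$, and a denominator of that size suffices.

Our examples use a very large number of scenarios, which we have not tried to reduce. Some growth with $q$ is necessary. Indeed, take an optimal split with $c^k\le c$ and round each entry up to a multiple of $1/q$. This adds at most $\hat r(c,0)/q\le z_{LP}/q$ per scenario, so $z^{(q)}_{LD}\le(1+K/q)z_{LP}$ for integral instances. We do not determine the exact ratio for a fixed $K\ge3$.
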